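# Exact Growth Conditions for Consistency in Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skouras and Dawid showed that an extremum estimator tracks the minimizer of the accumulated one-step predictive risk, provided that a martingale uniform law of large numbers holds. We replace that law by a weaker, relative one, and determine how fast the Lipschitz constants of the losses may grow when only conditional variances are controlled. The answer is a series test involving the covering radii of the parameter space. Convergence gives strong consistency. Under divergence there is a regression model in which consistency fails almost surely. With $p$ parameters and variance proportional to excess risk, the critical growth exponent is $2+2/p$. If variances are controlled only relative to the currently best parameter, the exponent is unchanged, but a logarithmic factor can be lost.

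**Keywords:** Consistency; Extremum estimators; Misspecification; Martingale maximal inequality; Metric entropy; Nonlinear least squares.

## 1 Introduction

A statistical model can be viewed as a family of forecasting rules, and fitting it as selecting the rule with the smallest accumulated loss. When no rule in the family is correct, one hopes that the selected rule is close to the one with the smallest accumulated risk. With dependent data, that best rule may be random and may keep changing.

Two effects compete. Evidence against each poor rule accumulates. But the losses may also become more sensitive to the parameter, so that there are more and more essentially different rules, any of which might win by luck. We ask how much sensitivity a given amount of evidence can tolerate.

Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ be a complete filtered probability space, and write $E_t=E(\cdot\mid\mathcal F_t)$. Let $(\Theta,d)$ be a compact metric space with at least two points. The loss $l_t$ is an $\mathcal F_t$-measurable random element of $C(\Theta)$ with $E_{t-1}\sup_\theta|l_t(\theta)|<\infty$ a.s. Conditional expectations are computed from a regular conditional distribution of $l_t$, so they are defined for all $\theta$ at once.

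Let $\hat\theta_T$ minimize $\sum_{t\le T}l_t(\theta)$, and let $\theta_T^{**}$ minimize $\sum_{t\le T}E_{t-1}l_t(\theta)$. Put

$$
K_T(\theta)=\sum_{t\le T}\{(E_{t-1}l_t)(\theta)-(E_{t-1}l_t)(\theta_T^{**})\},\qquad
\xi_t=l_t-E_{t-1}l_t,\qquad M_T=\sum_{t\le T}\xi_t .
$$

Thus $K_T$ is the excess risk. Consistency means that $d(\hat\theta_T,\theta_T^{**})\to0$ a.s. Throughout, $A_T\ge1$ are random variables with $A_T\to\infty$ a.s. They need not be predictable or monotone. The letter $C$ denotes constants that may change from line to line.

Earlier work is reviewed in §2. The examples of §3 show what a sharp theorem must allow and what it must exclude, and §4 introduces the test they suggest. The consistency theorem and its converse are in §5, and the underlying law of large numbers is in §6. In §7 we evaluate the test in special cases. The Appendix contains the proofs.

## 2 The approach of Skouras and Dawid

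Extending the theory presented in White (1994), Skouras and Dawid use two assumptions, which in our notation read as follows.

**Assumption C1. [Asymptotic Identifiability]** For every $\delta>0$, almost surely,
$$\liminf_{T\to\infty}\ \inf\{K_T(\theta)/A_T:\ d(\theta,\theta_T^{**})\ge\delta\}>0 .$$

**Assumption C2. [Uniform Law]** Almost surely, $\sup_\theta|M_T(\theta)|/A_T\to0$.

**Theorem 1 (Skouras and Dawid)** *C1 and C2 imply consistency.*

They derive C2 from a bracketing condition. In its Lipschitz form, the conditional means of the Lipschitz constants must sum to $O(A_T)$, and the envelope $\sup_\theta|l_t(\theta)|$ must satisfy a second-moment growth condition. Rakhlin, Sridharan and Tewari (2015) characterized the bounded classes that obey the martingale uniform law with $A_T=T$, uniformly over all processes. That result does not address losses whose size and sensitivity grow with time.

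More is known for correctly specified least squares. In the linear case, with error moments of order above two, Lai and Wei (1982) allow the squared regressors to sum to $\exp\{o(A_T)\}$. For nonlinear models with bounded error variances, Wu (1981) and Lai (1994) restrict local sums of squares measuring size and smoothness to $O(A_T^\rho)$ with $\rho<2$. Skouras (2000) gives conditions in the spirit of Wu's for martingale errors. Jacob (2010, Proposition 3.1) states consistency with no growth restriction on the Lipschitz constants, but Example 2 below shows that one is needed. For independent samples, the effect of heavy tails on least squares rates is studied by Han and Wellner (2019) and Kuchibhotla and Patra (2022).

The closest work is Li (2026, Lemma 4). In a study of adaptive control, Li bounds the least squares process of a correctly specified Lipschitz model in $\mathbb R^p$ whose errors have moments of order $\alpha>2$. The exponent $1+\alpha/2+\alpha/p$ of Theorem 4 below is implicit in that bound, and we do not claim its sufficiency in that setting as new. The present results cover the finite-variance endpoint, general losses, misspecification with a moving best parameter, and infinite-dimensional parameter spaces. They also give converses for consistency.

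## 3 Counterexamples

The first example shows that C2 asks for too much.

**Example 1 (Power curve)** Let $Y_t=1+\epsilon_t$, with independent symmetric signs $\epsilon_t$, and fit $t^\theta$, $\theta\in[0,1]$, by least squares. Then $K_T(\theta)=\sum_{t\le T}(t^\theta-1)^2$. So C1 holds with $A_T=T$, and it forces $A_T=O(T^{1+\delta})$ for every $\delta>0$. But $M_T(1)-M_T(0)$ is asymptotically normal on the scale $T^{3/2}$. No choice of $A_T$ satisfies both C1 and C2. We shall see that the estimator is nevertheless consistent. □

The second shows that identifiability and variance bounds alone are not enough.

**Example 2 (Many alternatives)** Fix $\theta_0\in\Theta$, and let $\Delta$ be the diameter of $\Theta$. For each $k\ge1$ take a number $0\le\pi_k\le1/36$ and $n_k\ge0$ Lipschitz functions $\psi_{k,i}:\Theta\to[0,1]$. Suppose that each attains the value 1, that those with the same $k$ have disjoint supports, and that all vanish on one fixed ball about $\theta_0$.

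We observe $Y_t=f_t(\theta_0)+\epsilon_t$ in blocks, with independent errors. Block $k$ starts with one observation for which $f_t(\theta)=2^{k/2}d(\theta,\theta_0)/\Delta$ and $\epsilon_t$ is a symmetric sign. It continues with $n_k$ observations for which
$$f_t=2^{k/2}\psi_{k,i},\qquad \epsilon_t=3\cdot2^{k/2}(I_{k,i}-\pi_k),\qquad I_{k,i}\sim\text{Bernoulli}(\pi_k).$$
Use the loss $l_t=(Y_t-f_t)^2-Y_t^2=f_t^2-2\epsilon_tf_t$, and put $A_T=2^k$ during block $k$. Then $\theta_T^{**}=\theta_0$ and
$$A_T\,d(\theta,\theta_0)^2/\Delta^2\le K_T(\theta)\le4A_T,$$
so C1 holds.

Suppose that $I_{k,i}=1$ has just been observed. At a point where $\psi_{k,i}=1$, the accumulated loss is at most
$$4\cdot2^k+\sum_{j\le k}6\cdot2^j\pi_j-6\cdot2^k+O(2^{k/2})\le-\tfrac53\,2^k+O(2^{k/2}).$$
On the fixed ball about $\theta_0$ it is at least $-O(2^{k/2})$. For large $k$, the estimator therefore lies outside this ball. By the second Borel–Cantelli lemma, consistency fails almost surely if $\sum_kn_k\pi_k=\infty$.

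On an interval we may, for instance, take $n_1=0$, and $n_k=2^k$, $\pi_k=2^{-k}/9$ for $k\ge2$. All error variances then lie in $[1/2,1]$. □

## 4 A relative view of the approximation error

A large error in the empirical loss is harmless at a parameter with a much larger excess risk. As in Wu (1981), it is natural to compare the two. The definition of $\hat\theta_T$ gives $K_T(\hat\theta_T)\le M_T(\theta_T^{**})-M_T(\hat\theta_T)$. Hence

$$
\sup_\theta\frac{|M_T(\theta)-M_T(\theta_T^{**})|}{A_T+K_T(\theta)}\to0\quad\text{a.s.}\tag{1}
$$

implies $K_T(\hat\theta_T)=o(A_T)$, and under C1 it implies consistency. Condition (1) is weaker than C2. The task is to find out when it holds.

From now on $\xi_t$ has a finite Lipschitz constant $B_t$. Hölder conditions are included by changing the metric. Fix $\kappa\in[1,2]$ and define
$$
S_T=\sum_{t\le T}E_{t-1}B_t^\kappa,\qquad V_T(\theta)=\sum_{t\le T}E_{t-1}\xi_t(\theta)^2,\qquad
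V_T(\theta,\theta')=\sum_{t\le T}E_{t-1}\{\xi_t(\theta)-\xi_t(\theta')\}^2 .
$$

A *growth function* is a positive function $g$ on $[1,\infty)$ with $g(x)/x$ nondecreasing. It satisfies $\sum_{j\le k}g(2^j)\le2g(2^k)$. Explicit formulae for growth functions are meant for large $x$. Growth functions $v$ and $s$ will bound $V_T$ and $S_T$.

For compact $F\subseteq\Theta$, let $r_n(F)$ be the least radius of $n$ closed balls with centres in $F$ that cover $F$. Fix a nonincreasing sequence $r_n\ge r_n(\Theta)$, and put
$$
Q(x)=\inf_{n\ge2}\Big\{\frac{n\,v(x)}{x^2}+\frac{r_n^\kappa\,s(x)}{x^\kappa}\Big\},\qquad
Q^+(x)=\inf_{n\ge2}\Big\{\frac{(n\log n)\,v(x)}{x^2}+\frac{(r_n\log n)^\kappa\,s(x)}{x^\kappa}\Big\}.
$$
The first term of $Q$ accounts for a jump of size $x$ in one of $n$ cells, and the second for an oscillation of that size within a cell. The main step below is to show that accumulations of small jumps cost no more than this.

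## 5 A Sharp Consistency Theorem

### 5.1 Sufficiency

**Assumption G. [Geometry]** Either $\kappa=1$, or there is $b>1-1/\kappa$ such that $r_{n^m}\le Cm^{-b}r_n$ for all integers $n\ge2$, $m\ge1$.

For $\kappa=1$ every compact space is allowed. For $\kappa>1$ the assumption holds when $r_n\asymp n^{-1/p}$, and when $r_n\asymp(\log n)^{-b}$ with $b>1-1/\kappa$.

**Assumption S. [Sensitivity]** Almost surely, $S_T=O(s(A_T))$.

**Assumption V1. [Variance]** Almost surely, $\sup_\theta V_T(\theta)/v(A_T+K_T(\theta))=O(1)$.

**Assumption V2. [Variance Relative to the Best Parameter]** Almost surely, $\sup_\theta V_T(\theta,\theta_T^{**})/v(A_T+K_T(\theta))=O(1)$.

Subtracting from $l_t$ an adapted benchmark loss that does not depend on $\theta$ changes none of $\hat\theta_T,\theta_T^{**},K_T,B_t$. It is enough for V1 to hold after one such subtraction. Assumption V2 needs no benchmark. Neither assumption requires the model to be correct or $\theta_T^{**}$ to converge, and neither involves an envelope.

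**Theorem 2** *Assume G and S, and one of the following:*

*(a) V1 holds and $\sum_kQ(2^k)<\infty$;*

*(b) V2 holds, $\sum_kQ(2^k)<\infty$ and $r_n=O(r_{n^2})$;*

*(c) V2 holds and $\sum_kQ^+(2^k)<\infty$.*

*Then (1) holds, and $K_T(\hat\theta_T)=o(A_T)$ a.s. If C1 also holds, then $d(\hat\theta_T,\theta_T^{**})\to0$ a.s.*

### 5.2 Necessity

The converse holds on every compact space. Its condition on $v$ is the usual variance condition in the strong law for a single martingale.

**Theorem 3** *Suppose that $r_n=O(r_n(\Theta))$, that $\sum_kv(2^k)4^{-k}<\infty$, and that $\sum_kQ(2^k)=\infty$. Then there is a correctly specified least squares problem on $\Theta$, with fixed design and independent errors, which satisfies C1, S, V1 and V2 and has*
$$\limsup_T d(\hat\theta_T,\theta_T^{**})>0\quad\text{a.s.}$$
*If $v(x)=x$, the error variances are at most one.*

Thus the series condition in (a) and (b) is necessary and sufficient for consistency over the class of problems described by the assumptions. The extra hypothesis in (b) cannot simply be removed.

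**Proposition 1** *Let $\Theta=[0,1]^p$ with $p\ge2$, $r_n\asymp n^{-1/p}$, $v(x)=x$ and $s(x)=x^{\kappa+\kappa/p}(\log x)^{-1-\kappa}$. Then $\sum_kQ(2^k)<\infty$. Nevertheless, there are independent losses satisfying C1, S and V2 for which consistency fails almost surely.*

### 5.3 Least squares with higher moments

Let $Y_t=\mu_t+\epsilon_t$ with $\mu_t=E_{t-1}Y_t$. We fit by least squares a family of predictable forecasts $f_t(\theta)$, where $\Theta\subset\mathbb R^p$ and $f_t$ has Lipschitz constant $b_t$.

**Theorem 4** *Let $\alpha\ge2$ and $\beta=1+\alpha/2+\alpha/p$. Assume C1 and, almost surely, $\sup_tE_{t-1}|\epsilon_t|^\alpha<\infty$ and $\sum_{t\le T}b_t^2=O(s(A_T))$.*

*(a) Suppose that $\mu_t=f_t(\theta_0)$ for all $t$, and take $\theta_T^{**}=\theta_0$. The estimator is consistent if*
$$\sum_k\{s(2^k)\,2^{-k\beta}\}^{p/(p+2)}<\infty .\tag{2}$$
*If the series diverges and $\Theta$ has nonempty interior, some such model is almost surely inconsistent.*

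*(b) Let $\mu_t$ be arbitrary, and suppose that almost surely*
$$\sup_\theta\frac{\sum_{t\le T}\{f_t(\theta)-f_t(\theta_T^{**})\}^2}{A_T+K_T(\theta)}=O(1).\tag{3}$$
*The estimator is consistent if $s(x)=x^\beta(\log x)^{-\gamma}$ with $\gamma>3+4/p$.*

Correctly specified models satisfy (3), so $\beta$ is the critical exponent in both parts. In particular, no finite number of moments extends the Lai–Wei condition to all Lipschitz models.

## 6 A Relative Uniform Law for Martingales

We treat single parameters and pairs together. The index $u$ ranges over a set $U$, which is $\Theta$ or $\Theta^2$. For $u=(\theta,\theta')$, write $\xi_t(u)=\xi_t(\theta)-\xi_t(\theta')$ and $M_T(u)=\sum_{t\le T}\xi_t(u)$. We consider three cases.

| Case | $U$ | $N_n$ | $\ell_n$ |
|---|---|---|---|
| (i) | $\Theta$ | $n$ | $1$ |
| (ii) | $\Theta^2$ | $n^2$ | $1$ |
| (iii) | $\Theta^2$ | $n\log n$ | $\log n$ |

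Given numbers $\bar v,\bar s>0$, call $(T,u)$ *admissible* if $V_T(u)\le\bar v$ and $S_T\le\bar s$. If $(T,u)$ is admissible, so is $(t,u)$ for every $t\le T$.

**Theorem 5 (Relative martingale ULLN)** *Assume G. In each of the three cases the following hold.*

*(a) For all $x,\bar v,\bar s>0$,*
$$
P\{|M_T(u)|>x\text{ for some admissible }(T,u)\}\le C\inf_{n\ge2}\Big\{\frac{N_n\bar v}{x^2}+\frac{(\ell_nr_n)^\kappa\bar s}{x^\kappa}\Big\},\tag{4}
$$
*where $C$ depends only on $\kappa$ and the constants in G.*

*(b) Assume S, and suppose that the right side of (4), with $x=2^k$, $\bar v=v(2^k)$ and $\bar s=s(2^k)$, is summable in $k$. Let $X_T(u)\ge A_T$ be any random normalizers with $\sup_uV_T(u)/v(X_T(u))=O(1)$ a.s. Then*
$$\sup_u|M_T(u)|/X_T(u)\to0\quad\text{a.s.}$$

For $v(x)=x$ one may always take $X_T=A_T+V_T$.

The proof separates small and large jumps, following Fuk and Nagaev (1971).

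**Lemma 1** *Assume G and let $H\ge1$. There are $\eta>0$ and $C$, depending only on $H$, $\kappa$ and the constants in G, with the following property. If $2\le n\le(x^2/\bar v)^H$, then the probability that some admissible $(T,u)$ satisfies*
$$\max_{t\le T}|\xi_t(u)|\le\eta x\quad\text{and}\quad|M_T(u)|>x$$
*is at most $C(\bar v/x^2+r_n^\kappa\bar s/x^\kappa)$.*

**Lemma 2** *In each of the three cases, and for each $n\ge2$, there are adapted variables $G_t\ge0$ such that, almost surely,*
$$\sum_tE_{t-1}G_t^2\le CN_n\bar v,\qquad\text{and}\qquad|\xi_t(u)|\le G_t+C\ell_nr_nB_t\ \text{ whenever }V_t(u)\le\bar v .$$
*Here $C$ is an absolute constant.*

Lemma 1 uses chaining with brackets and truncation, as in Ossiander (1987) and, for martingales, van de Geer (1995). The admissible set is random, so a fixed point of a cell may have much larger variance than the admissible points of that cell. We therefore represent each cell by the value in its bracket nearest to zero.

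The first two cases of Lemma 2 are a count over cells, similar to the last-visit argument of Li (2026, Lemma 1). The third uses the greedy graph spanner of Althöfer et al. (1993).

## 7 Examples

**Example 3 (Finite dimension)** Let $\Theta\subset\mathbb R^p$ have nonempty interior, and let $v(x)=x$. Then $r_n(\Theta)\asymp n^{-1/p}$, and balancing the two terms gives
$$Q(x)\asymp\{s(x)/x^{\kappa+\kappa/p}\}^{p/(p+\kappa)} .$$
Take $s(x)=x^{\kappa+\kappa/p}(\log x)^{-\gamma}$. Under C1, S and V1, consistency is guaranteed **if and only if $\gamma>1+\kappa/p$**.

For $\kappa=1$, the permitted growth of $\sum E_{t-1}B_t$ rises from $A_T$ to nearly $A_T^{1+1/p}$. For $\kappa=2$, the critical exponent is $2+2/p$. In Example 1 we have $p=1$ and $S_T=O(T^3\log^2T)$, and V1 holds with benchmark $l_t(0)$. That estimator is therefore consistent.

Under V2, take $n\asymp x/(\log x)^{2+\delta}$ in $Q^+$, with $\delta>0$ small. This shows that $\gamma>1+\kappa+2\kappa/p$ suffices. Consistency can fail when $\gamma\le1+\kappa$, by Proposition 1 for $p\ge2$ and by Theorem 3 for $p=1$. So under V2 the power of $x$ is exact, but we have not determined the exact power of the logarithm. □

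**Example 4 (Infinite dimension)** Suppose that $r_n(\Theta)\asymp(\log n)^{-b}$ with $b>1-1/\kappa$. For a Hölder ball of smoothness $a$ on $[0,1]^m$, in the uniform metric, $b=a/m$ (Kolmogorov and Tikhomirov, 1959).

Let $v(x)\le x^{2-\delta}$ for some $\delta>0$. Choosing $n\asymp x^{\delta/2}$ bounds $Q$ above. Any $n$ giving a value below 1 is $O(x)$, which bounds $Q$ below. It follows that under C1, S and either V1 or V2, the exact condition is
$$\sum_k\frac{s(2^k)}{(2^kk^b)^\kappa}<\infty .$$
For $s(x)=x^\kappa(\log x)^\gamma$ this means $\gamma<b\kappa-1$. □

The last example shows that V2 can hold however badly the model is misspecified.

**Example 5 (Convex families)** Let $\Theta$ be convex, and let $f_t$ be predictable and affine, with Lipschitz constant $b_t$. Let $l_t(\theta)=\varphi(Y_t,f_t(\theta))$. Make two assumptions for $z$ in the range of $f_t$:

- $E_{t-1}\varphi(Y_t,z)-cz^2$ is convex, for a fixed $c>0$;
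- $\varphi(Y_t,z)-E_{t-1}\varphi(Y_t,z)$ has a Lipschitz constant with conditional second moment at most $C$.

These hold for squared error with bounded conditional variances. They also hold for quantile loss when the conditional densities are uniformly bounded below on that range.

Convexity along the segment from $\theta_T^{**}$ to $\theta$ gives
$$K_T(\theta)\ge c\sum_{t\le T}\{f_t(\theta)-f_t(\theta_T^{**})\}^2 .$$
Hence (3) holds, V2 holds with $v(x)=x$, and $S_T\le C\sum_{t\le T}b_t^2$ for $\kappa=2$. □

## A Proofs

We use the following consequence of Freedman (1975, Theorem 1.6). If a martingale $W$ starts at zero, has increments bounded in absolute value by $a$, and has predictable variation $\langle W\rangle$, then
$$
P\{|W_T|\ge y\text{ and }\langle W\rangle_T\le w\text{ for some }T\}\le2\Big(\frac{ew}{ay}\Big)^{y/a}.\tag{5}
$$

**Proof of Lemma 1.** By rescaling, take $x=1$, so that $n\le\bar v^{-H}$. Put $q=r_n^\kappa\bar s$. We may assume that $q\le1$ and that $\bar v$ is smaller than a constant depending on $\eta$, because otherwise the bound is trivial for large $C$. Suppose first that $\kappa>1$.

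*Approximation.* Give $\Theta^2$ the sum metric, so that $\xi_t$ is $B_t$-Lipschitz on $U$ in either case. For $j\ge0$ let $m_j=2^j$ and $\rho_j=4r_{n^{m_j}}$. Choose a partition of $U$ into at most $n^{2m_j}$ cells of diameter at most $\rho_j$.

If $u$ lies in the cell $F$, let $Z_t^j(u)$ be the point of $[\inf_F\xi_t,\sup_F\xi_t]$ nearest to zero. It lies between $0$ and $\xi_t(u)$, and within $\rho_jB_t$ of $\xi_t(u)$. Put $D_t^0=Z_t^0$ and $D_t^j=Z_t^j-Z_t^{j-1}$ for $j\ge1$. Since $\rho_j\to0$, we have $\xi_t=\sum_jD_t^j$. Moreover,
$$
|D_t^j(u)|\le|\xi_t(u)|\quad(j\ge0),\qquad|D_t^j(u)|\le\rho_{j-1}B_t\le Cm_j^{-b}r_nB_t\quad(j\ge1).\tag{6}
$$
As $u$ varies, there are at most $n^{3m_j}$ different sequences $(D_t^j(u))_{t\ge1}$.

*Truncation.* Choose $g>0$ so small that $\tau:=b\kappa-(\kappa-1)(1+g)-g>0$. Choose $c$ so that the numbers $y_j=cm_j^{-g}$ sum to $1/4$. Set
$$\lambda=\frac{\tau}{\tau+1+2g},\qquad\eta=\frac{\lambda c}{12H+4},\qquad a_j=\eta\,m_j^{-1-g}.$$
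Let $\bar D_t^j=D_t^j\mathbf 1\{|D_t^j|\le a_j\}$ and $R_t=\sum_{j\ge1}(D_t^j-\bar D_t^j)$. Then
$$\xi_t=\sum_{j\ge0}\bar D_t^j+(D_t^0-\bar D_t^0)+R_t .\tag{7}$$
Since $E_{t-1}\xi_t=0$, we obtain $M_T$ by centring each term of (7) conditionally and summing over $t$. Termwise centring of the series is justified by $\sum a_j<\infty$. We bound the three contributions in reverse order.

*The remainder.* By (6),
$$\sup_u|R_t(u)|\le B_t^\kappa\sum_{j\ge1}\rho_{j-1}^\kappa a_j^{1-\kappa}\le Cr_n^\kappa B_t^\kappa .$$
At every admissible $(T,u)$, its contribution is therefore bounded by
$$Cr_n^\kappa\sum_t(B_t^\kappa+E_{t-1}B_t^\kappa)\mathbf 1\{S_t\le\bar s\}.$$
The indicators are predictable, so this variable has mean at most $Cq$. It exceeds $1/4$ with probability at most $Cq$.

*The middle term.* If $\max_{t\le T}|\xi_t(u)|\le\eta=a_0$, then $D_t^0(u)=\bar D_t^0(u)$ for $t\le T$. Only the conditional means remain. At an admissible $(T,u)$, their absolute values sum to at most $V_T(u)/\eta\le\bar v/\eta\le1/4$.

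*The truncated terms.* The martingale $W_T^j(u)=\sum_{t\le T}\{\bar D_t^j(u)-E_{t-1}\bar D_t^j(u)\}$ has increments bounded by $2a_j$. By (6), its predictable variation at an admissible $(T,u)$ is at most $w_j$, where
$$w_0=\bar v,\qquad w_j=\min\{\bar v,\ a_j^{2-\kappa}\rho_{j-1}^\kappa\bar s\}\quad(j\ge1).$$
Use $q\le1$, and bound the minimum by the geometric mean with weights $\lambda$ and $1-\lambda$. For small $\bar v$ this gives
$$\frac{ew_j}{2a_jy_j}\le C\min\{\bar v\,m_j^{1+2g},\ m_j^{-\tau}\}\le C\bar v^\lambda\le\bar v^{\lambda/2}.$$
Also $y_j/(2a_j)=cm_j/(2\eta)$. By (5), the probability that $|W_T^j(u)|\ge y_j$ for some admissible $(T,u)$ is at most
$$2n^{3m_j}\,\bar v^{\lambda cm_j/(4\eta)}\le2\bar v^{-3Hm_j}\,\bar v^{(3H+1)m_j}=2\bar v^{m_j}.$$
These probabilities sum to at most $4\bar v$. Outside the corresponding events, the truncated terms contribute at most $\sum y_j=1/4$.

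Thus, outside an event of probability at most $C(\bar v+q)$, every admissible $(T,u)$ with $\max_{t\le T}|\xi_t(u)|\le\eta$ has $|M_T(u)|\le3/4$.

If $\kappa=1$, use only the level $j=0$, with $c=1/4$, $\lambda=1$ and $R_t=\xi_t-Z_t^0$. Then $|R_t|\le4r_nB_t$, and the same three estimates apply. □

**Proof of Lemma 2.** In cases (i) and (ii), partition $U$ into at most $N_n$ cells of diameter at most $4r_n$. For a cell $F$, let $Z_t(F)$ be the point of $[\inf_F\xi_t,\sup_F\xi_t]$ nearest to zero. Call $F$ *live at $t$* if $\sum_{t'\le t}E_{t'-1}Z_{t'}(F)^2\le\bar v$. This is a predictable event.

Let $G_t^2$ be the sum of $Z_t(F)^2$ over the live cells. Each cell contributes at most $\bar v$ to $\sum_tE_{t-1}G_t^2$. If $V_t(u)\le\bar v$, the cell containing $u$ is live, so $|\xi_t(u)|\le G_t+4r_nB_t$.

In case (iii), partition $\Theta$ into at most $n$ cells $F_i$ of diameter at most $2r_n$, and choose $\theta_i\in F_i$. For each edge $e=\{i,j\}$ of the complete graph on the cells, put
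$$Z_t(e)=\big(|\xi_t(\theta_i)-\xi_t(\theta_j)|-4r_nB_t\big)_+ .$$
Define live edges in the same way as live cells. For $u\in F_i\times F_j$ we have $Z_t(e)\le|\xi_t(u)|$. Hence $V_t(u)\le\bar v$ implies that $e$ is live at $t$.

Let $L=2\lceil\log_2n\rceil$ and, with an empty maximum equal to zero,
$$G_t=\max_{\{i,j\}\text{ live at }t}\big(|\xi_t(\theta_i)-\xi_t(\theta_j)|-4Lr_nB_t\big)_+ .$$
Then $|\xi_t(u)|\le G_t+4(L+1)r_nB_t$ whenever $V_t(u)\le\bar v$. This includes pairs lying in a single cell.

Now fix a sample point. List the edges in decreasing order of the time, possibly infinite, for which they remain live. Go through the list, keeping an edge unless its endpoints are already joined by a path of at most $L$ kept edges.

The kept graph has no cycle of length at most $L+1$. It therefore has fewer than $2n$ edges. Otherwise it would contain a subgraph of minimum degree at least three, in which a ball of radius $L/2$ would have more than $2^{L/2}\ge n$ vertices.

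The endpoints of an edge live at $t$ are joined by a path of at most $L$ kept edges, all live at $t$. By the triangle and Cauchy–Schwarz inequalities,
$$G_t^2\le L\sum_{e\text{ kept, live at }t}Z_t(e)^2 .\tag{8}$$
The kept graph depends on the whole sample path. However, with that graph and the predictable set of live edges held fixed, (8) holds for every Lipschitz function in place of $\xi_t$. We may therefore integrate (8) against the regular conditional distribution of $\xi_t$ at the chosen sample point. Summing over $t$ gives $\sum_tE_{t-1}G_t^2\le2nL\bar v$. □

**Proof of Theorem 5.** (a) Fix $n\ge2$. The bound is trivial if $n>x^2/\bar v$. Otherwise apply Lemma 1 with $H=1$. It remains to bound the probability that $|\xi_t(u)|>\eta x$ for some admissible $(t,u)$. By Lemma 2 and Markov's inequality, this is at most
$$
\sum_tP(G_t>\eta x/2)+\sum_tP(C\ell_nr_nB_t>\eta x/2,\ S_t\le\bar s)
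\le C\Big\{\frac{N_n\bar v}{x^2}+\frac{(\ell_nr_n)^\kappa\bar s}{x^\kappa}\Big\}.
$$

(b) For an integer $c\ge1$, apply (a) with $x=2^k/c$, $\bar v=c\,v(2^k)$ and $\bar s=c\,s(2^k)$. The bounds are at most $c^3$ times a summable sequence. By Borel–Cantelli, almost surely, for every $c$ and all sufficiently large $k$, the implication
$$V_T(u)\le c\,v(2^k),\quad S_T\le c\,s(2^k)\quad\Longrightarrow\quad|M_T(u)|\le2^k/c\tag{9}$$
holds for all $T$ and $u$.

Fix such a sample point, and take $c$ larger than the constants in the two $O(\cdot)$ hypotheses. Given $T$ and $u$, choose $k$ with $2^{k-1}<X_T(u)\le2^k$. Since $X_T(u)\ge A_T\to\infty$, (9) applies for all large $T$, uniformly in $u$. It gives $|M_T(u)|\le2X_T(u)/c$. Now let $c\to\infty$. □

**Proof of Theorem 2.** For (a), apply Theorem 5(b) in case (i) with $X_T(\theta)=A_T+K_T(\theta)$. Since $X_T(\theta_T^{**})=A_T$, we obtain (1).

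For (b) and (c), put $X_T(\theta,\theta_T^{**})=A_T+K_T(\theta)$, and put $X_T(u)=A_T+V_T(u)$ for all other pairs. By V2 and $v(x)\ge v(1)x$, these normalizers satisfy the variance hypothesis of Theorem 5(b). (Pairs with infinite variance play no part and may be omitted.) Part (c) now follows from case (iii).

For (b) use case (ii). Given $n\ge2$, the integer $n'=\lceil\sqrt n\,\rceil$ satisfies $n'^2\le4n$ and $r_{n'}\le Cr_{n'^2}\le Cr_n$. So the bound in case (ii) is at most $CQ(2^k)$.

The remaining assertions follow from (1), as shown in §4. □

**Proof of Theorem 3.** Choose two points at distance $\Delta$. For each, form the set of points at distance at least $\Delta/2$ from it. These compact sets $F,F'$ cover $\Theta$, and
$$r_{n+n'}(\Theta)\le\max\{r_n(F),r_{n'}(F')\}.$$
Writing $Q_F$ for $Q$ computed from $r_n(F)$, we get $Q\le C(Q_F+Q_{F'})$. We may thus assume that $\sum_kQ_F(2^k)=\infty$, where $F=\{\theta:d(\theta,\theta_0)\ge\Delta/2\}$.

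Put $w_k=v(2^k)4^{-k}$ and $q_k=\min\{1,Q_F(2^k)\}$. Call $k$ *active* if $q_k\ge4w_k$. As $\sum w_k<\infty$, the sum of $q_k$ over active $k$ diverges. For inactive $k$ set $n_k=0$ and $\pi_k=0$. For active $k$ set
$$n_k=\lfloor q_k/(2w_k)\rfloor\ge2,\qquad\pi_k=w_k/9\le1/36,\qquad h_k=r_{n_k}(F).$$
Then $q_k/4\le n_kw_k\le q_k/2$, so $\sum n_k\pi_k=\infty$. The definition of $Q_F$ also gives
$$h_k^\kappa\,s(2^k)\,2^{-k\kappa}\ge q_k-n_kw_k\ge n_kw_k.\tag{10}$$
In particular $h_k>0$.

By repeatedly choosing a farthest point, we find $n_k$ points $\theta_{k,i}\in F$ at mutual distances at least $h_k$. The functions
$$\psi_{k,i}(\theta)=\{1-4d(\theta,\theta_{k,i})/h_k\}_+$$
have disjoint supports. Since $h_k\le\Delta$, they vanish within distance $\Delta/4$ of $\theta_0$. Example 2 now gives a problem that satisfies C1 and is almost surely inconsistent.

It remains to check the other assumptions. Block $j$ contributes at most $4(2^j+9\cdot4^j\pi_j)\le Cv(2^j)$ to $V_T(\theta)$. Hence $\sup_\theta V_T(\theta)\le Cv(A_T)$. Since $\xi_t(\theta_0)=0$, both V1 and V2 hold.

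Next, $E|I_{j,i}-\pi_j|^\kappa\le2\pi_j$. By (10), an active block $j$ contributes at most
$$C2^{j\kappa/2}+Cn_jw_j(2^j/h_j)^\kappa\le Cs(2^j)$$
to $S_T$. An inactive block contributes only the first term. So S holds.

Finally, if $v(x)=x$, the Bernoulli errors have variance at most $9\cdot2^j\pi_j=1$. □

**Proof of Proposition 1.** Convergence of the series follows from the formula for $Q$ in Example 3, since $1+\kappa>1+\kappa/p$. We use the maximum norm. The construction has one block for each $k\ge k_0$, where $k_0$ is large. In block $k$ put
$$x=2^k,\qquad m=\lfloor x/(k\log k)\rfloor,\qquad\nu=k^{-1}(\log k)^{-1-p/\kappa}.$$
The numbers $\nu$ are summable in $k$. We can therefore assign to the blocks disjoint slabs of the cube, of width $\nu$ in the first coordinate.

*A graph.* In the middle half of the slab take a rectangular grid with spacing $h\asymp(\nu/m)^{1/p}$ in every coordinate. Choose it to have at least $2m$ *low* points, with second coordinate at most $1/3$, and at least $2m$ *high* points, with second coordinate at least $2/3$. Join grid points at distance $h$.

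We add $m$ vertex-disjoint edges $\{\theta_i,\theta_i'\}$, called *links*, in the order $i=m,m-1,\dots,1$. The choice is greedy, in the manner of Erdős and Sachs (1963). Degrees never exceed $3^p$. Take an integer $R\asymp k$ with $3^{p(2R+2)}<m$. At each step choose an unused low point $\theta_i$. Fewer than $m$ vertices lie within graph distance $2R+1$ of it, so we can choose an unused high point $\theta_i'$ farther away.

Let $D_i(z)$ be the least number of grid edges on a path from $\theta_i$ to $z$, where links with index greater than $i$ may be used free of charge. Two links are never consecutive on a simple path, so $D_i(\theta_i')>R$. Define
$$\psi_i(\theta)=\max_{z\text{ in the grid}}\Big\{1-\frac{D_i(z)}R-\frac{d(\theta,z)}{Rh}\Big\}_+ .$$
This function has Lipschitz constant at most $1/(Rh)$ and equals $(1-D_i/R)_+$ on the grid. Therefore
$$\psi_i(\theta_i)=1,\qquad\psi_i(\theta_i')=0,\qquad\psi_i(\theta_j)=\psi_i(\theta_j')\quad(j>i).\tag{11}$$
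It vanishes outside the slab, because $Rh<\nu/4$ for large $k$.

*The losses.* Block $k$ has $m$ time points, taken in the order $i=1,\dots,m$. At the $i$th of them, say $T$, put $A_T=x$ and
$$\xi_T=-4x(I_T-\pi)\psi_i,\qquad\pi=1/(16x),$$
where the $I_T$ are independent Bernoulli$(\pi)$ variables. The block contributes to $S_T$ at most
$$Cm\pi\Big(\frac{x}{Rh}\Big)^\kappa\asymp\frac1{k\log k}\cdot\frac{x^\kappa}{k^\kappa}\cdot x^{\kappa/p}\log k\asymp s(x).$$
So S holds.

By (11) and the disjointness of the slabs, no earlier $\xi_t$ distinguishes $\theta_i$ from $\theta_i'$. Hence
$$V_T(\theta_i,\theta_i')\le x,\qquad M_T(\theta_i)-M_T(\theta_i')=-4x(I_T-\pi).$$
Define the deterministic Lipschitz function
$$\Gamma_T(\theta)=V_T(\theta,\theta_i')+x\,d(\theta,\theta_i')+C_T\min\{d(\theta,\theta_i),d(\theta,\theta_i')\}.$$
Here $C_T$ exceeds a deterministic bound on the Lipschitz constant of the sum of $M_T$ and the first two terms. Put $\Gamma_0=0$ and $l_T=\Gamma_T-\Gamma_{T-1}+\xi_T$. Then $\theta_T^{**}=\theta_i'$ and $K_T=\Gamma_T$, so C1 and V2 hold.

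By the choice of $C_T$, every minimizer of $\Gamma_T+M_T$ is $\theta_i$ or $\theta_i'$. If $I_T=1$, the value at $\theta_i$ minus the value at $\theta_i'$ is at most $2x-4x(1-\pi)<0$. In that case $d(\hat\theta_T,\theta_T^{**})\ge1/3$. Since $m\pi\asymp1/(k\log k)$ is not summable, this happens infinitely often, almost surely. □

**Proof of Theorem 4.** For sufficiency we prove (1). Multiplying $\epsilon_t$ by the predictable indicator $\mathbf 1\{E_{t-1}|\epsilon_t|^\alpha\le j\}$, for $j=1,2,\dots$, reduces the martingale estimates below to the case of a deterministic moment bound.

In (a), use case (i) and put $g_t(\theta)=f_t(\theta)-f_t(\theta_0)$. In (b), use case (iii) and put $g_t(\theta,\theta')=f_t(\theta)-f_t(\theta')$. After subtracting a benchmark loss, $\xi_t(u)=-2\epsilon_tg_t(u)$. Take $\kappa=2$ and $r_n=Cn^{-1/p}$.

Fix an integer $c\ge1$, on which constants may now depend, and let $x=2^k$. Call $(T,u)$ *good* if
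$$\sum_{t\le T}g_t(u)^2\le cx\qquad\text{and}\qquad\sum_{t\le T}b_t^2\le c\,s(x).$$
Good pairs are admissible for $\bar v=Cx$ and $\bar s=Cs(x)$. In both parts $s(x)=O(x^\beta)$.

For large $k$, apply Lemma 1 at the threshold $x/c$, with $n=\lceil x^{p\beta}\rceil$ and $H=p\beta+1$. Outside an event of probability $O(1/x)$, a good pair can have $|M_T(u)|>x/c$ only if $|\xi_t(u)|>\eta x/c$ for some good $(t,u)$.

Let $J_t=\sup\{|g_t(u)|:(t,u)\text{ good}\}$, with $\sup\emptyset=0$. This is predictable and at most $\sqrt{cx}$. For a fixed sample path, apply Lemma 2 to the functions $g_t$ multiplied by independent symmetric signs. For every $n\ge2$ this yields
$$\sum_tJ_t^2\le C\{N_nx+\ell_n^2r_n^2s(x)\}.$$
By the conditional Markov inequality, the probability of a large jump at a good pair is at most
$$Cx^{-\alpha}E\sum_tJ_t^\alpha\le Cx^{-\alpha/2}\{N_n+\ell_n^2n^{-2/p}s(x)/x\}.\tag{12}$$

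In (a), take $n\asymp\{s(x)/x\}^{p/(p+2)}$. Then (12) is at most a constant times the $k$th term of (2). In (b), take $n\asymp x^{\alpha/2}k^{-2-\delta}$. Then (12) is
$$O\big(k^{-1-\delta}+k^{2+(4+2\delta)/p-\gamma}\big),$$
which is summable for small $\delta>0$.

Hence, almost surely, for each $c$ and all large $k$, every good pair has $|M_T(u)|\le2^k/c$. Choose $k$ with $2^{k-1}<A_T+K_T(\theta)\le2^k$, and use (3), which is automatic in (a). As in the proof of Theorem 5(b), we obtain (1).

For the converse in (a), choose a closed cube in $\Theta$ and a point $\theta_0\in\Theta$ outside it. In Example 2 take
$$n_k=\big\lceil\{s(2^k)/2^k\}^{p/(p+2)}\big\rceil,\qquad\pi_k=2^{-k\alpha/2}/36 .$$
Let the $\psi_{k,i}$ be conical functions on disjoint balls of radius $\asymp n_k^{-1/p}$ inside the cube. The errors have bounded moments of order $\alpha$. Block $k$ contributes at most $C2^kn_k^{1+2/p}\le Cs(2^k)$ to $\sum b_t^2$. Divergence in (2) gives $\sum n_k\pi_k=\infty$, so consistency fails almost surely. □

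## References

Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.* **9**, 81–100.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle, Math.-Nat.* **12**, 251–257.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643–660.

Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47**, 2286–2319.

Jacob, C. (2010). Conditional least squares estimation in nonstationary nonlinear stochastic regression models. *Ann. Statist.* **38**, 566–597.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**(2), 3–86.

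Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50**, 277–302.

Lai, T. L. (1994). Asymptotic properties of nonlinear least squares estimates in stochastic regression models. *Ann. Statist.* **22**, 1917–1930.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10**, 154–166.

Li, H. (2026). Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15**, 897–919.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161**, 111–153.

Skouras, K. (2000). Strong consistency in nonlinear stochastic regression models. *Ann. Statist.* **28**, 871–879.

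Skouras, K. and Dawid, A. P. Consistency in misspecified models. Department of Statistical Science, University College London.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779–1801.

White, H. (1994). *Estimation, Inference and Specification Analysis.* Cambridge University Press.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* **9**, 501–513.
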